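\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\bx}{\bm x}
\newcommand{\bz}{\bm z}
\newcommand{\be}{\bm e}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The Information Cost of Follower-Wise Fixed-Time Decay Under
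Continuous Feedback in Leader--Follower Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed inverse-optimal design prescribes a separate fixed-time
Lyapunov decay for the neighborhood error of each follower. This paper
asks how many follower states each controller must read if one
continuous feedback is to meet all these decay inequalities at once.
The followers are fully actuated, the models and the leader trajectory
are known, and the Lyapunov functions are diagonal quadratic forms.
Exponential decay then requires only a follower's own state, whereas
fixed-time decay is governed by elimination trees. On a directed tree
with arbitrary positive weights, the attainable numbers of states are
characterized exactly, and the least possible maximum is the
tree-depth. On a chain of $N$ followers it equals
$\lceil\log_2(N+1)\rceil$, and it rises to $N$ if followers read only
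toward the leader. On connected undirected graphs of bounded degree with
generic weights, the least total number of states read is within a
constant factor of the least total depth of an elimination tree of the
square of the graph. The lower bounds also hold for arbitrary actuation
and arbitrary $C^1$ Lyapunov functions.
\end{abstract}

\section{Introduction}

Fixed-time stability bounds the settling time uniformly over initial
conditions \cite{Polyakov}. Continuous nearest-neighbor protocols
achieve it for a network as a whole \cite{Parsegov,Zuo}. Their
certificate is one network-level Lyapunov function, so an individual
neighborhood error may grow, or may leave zero after reaching it.

Vu and Doan \cite{VuDoan} start from a stronger specification. Each
follower has its own value function of its neighborhood error, with its
own prescribed fixed-time decay. Under this specification no local value
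ever increases, and the settling time of each local error is bounded in
terms of its own initial value alone. Each decay is realized by an
inverse-optimal policy for an augmented input, which contains the inputs
of the follower and of its neighbors. One physical input is therefore
assigned by several policies, and their assignments need not agree. This
raises the question studied here: which states must the followers read
so that a single continuous feedback meets all the local decays?

Sparse information patterns have been studied for linear systems through
fixed modes \cite{WangDavison,Carvalho} and quadratic costs
\cite{LangbortGupta}. Known limitations of local feedback in large
formations concern coherence and string stability \cite{Bamieh,Farnam}.
Coupled barrier inequalities have been enforced with auxiliary variables
that neighbors update dynamically \cite{Tan}. We know of no earlier
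bound on the information needed for simultaneous finite-time decays. The
closest result is combinatorial. Angelidakis, Makarychev, and Oparin
\cite{AMO} showed that optimal hub labelings of trees can be taken
hierarchical, and their argument supplies one step of
Theorem~\ref{thm:tree}.

Four results are obtained. First, for known fully actuated followers, a
known leader trajectory, and diagonal quadratic value functions, every
elimination forest yields a feedback in which a follower reads only its
ancestors. Second, without these restrictions, a linear-algebraic
necessary condition is derived for any continuous feedback. Third, the
two bounds are shown to coincide on directed trees. Fourth, the total
information is determined within a degree-dependent constant on every
connected undirected graph with generic weights. All results concern the
nominal inequalities, without residual terms.

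\noindent\textit{Notation:} Bold symbols denote physical vectors and
matrices; vectors with one scalar entry per follower are not bold. We
write $s_+=\max\{s,0\}$ and $\sig^\gamma(s)=|s|^\gamma\sgn(s)$. The
submatrix of $G$ with rows $S$ and columns $U$ is $G_{SU}$. In an
undirected graph, $\cut(B)$ is the number of edges with exactly one end
in $B$. For a function $\omega$ on vertices,
$\omega(B)=\sum_{k\in B}\omega(k)$.

\section{Preliminaries and Problem Formulation}

\subsection{Preliminaries}

The followers form the set $\cV=\{1,\ldots,N\}$, $N\ge2$. Let
$a_{ij}\ge0$ be the edge weights, $\mathcal N_i=\{j:a_{ij}>0\}$ the
neighbors of $i$, and $b_i\ge0$ the pinning gains. The matrix $\cH$ has
entries $\cH_{ii}=b_i+\sum_{j\ne i}a_{ij}$ and $\cH_{ij}=-a_{ij}$.

\begin{assumption}[Rooted graph]\label{as:graph}
Every follower can be reached from the leader by a directed path.
\end{assumption}

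This assumption holds throughout. It makes $\cH$ a nonsingular
M-matrix. Hence $G:=\cH^{-1}$ is nonnegative, and $G_{ij}>0$ exactly
when $j$ is \emph{upstream} of $i$, meaning that $j=i$ or a directed
path leads from $j$ to $i$.

The \emph{interaction graph} $\cM$ is the undirected graph in which two
followers are adjacent if both belong to some set
$\{k\}\cup\mathcal N_k$. An \emph{elimination forest} of an undirected
graph is obtained by choosing a root in each component, deleting it, and
attaching below it an elimination forest of the rest of that component
\cite{Liu}. Of two adjacent vertices, one is then an ancestor of the
other. Let $\anc(i)$ be the set of ancestors of $i$, including $i$. Its
size is the \emph{depth} of $i$. The least possible maximum depth is the
\emph{tree-depth} \cite{Nesetril}. The least possible sum of depths,
studied in \cite{Hogemo}, is denoted by $D(\cdot)$.

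We use the following bound on important cuts. It goes back to
\cite{Marx,ChenLiuLu}; see \cite[Sec.~8.2]{Cygan}.

\begin{lemma}[Important cuts]\label{lem:important}
Let $k\ne s$ be vertices of an undirected graph and let $p$ be a
positive integer. There is a family of at most $4^p$ vertex sets $B'$,
each with $k\in B'$, $s\notin B'$, and $\cut(B')\le p$, such that every
connected set $B$ with $k\in B$, $s\notin B$, and $\cut(B)\le p$ is
contained in one of them.
\end{lemma}

\subsection{Problem Formulation}

Follower $i$ obeys $\dot\bx_i=\bm f_i(\bx_i)+\bm g_i(\bx_i)\bu_i$, with
$\bx_i\in\R^n$ and continuous $\bm f_i,\bm g_i$. The leader trajectory
$\bx_0$ and the offsets $\bm h_i$ are $C^1$. With
$\bz_i=\bx_i-\bx_0-\bm h_i$, the neighborhood errors satisfy
\begin{equation}\label{eq:model}
\be=(\cH\otimes I_n)\bz,\qquad \dot\be=(\cH\otimes I_n)\bv,
\end{equation}
where $\bv_i:=\dot\bz_i=\bm f_i+\bm g_i\bu_i-\dot\bx_0-\dot{\bm h}_i$.
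Given $\alpha_k,\beta_k>0$ and $\frac12<\mu<1<\nu$, the
\emph{follower-wise decays} are
\begin{equation}\label{eq:decay}
\dot V_k(\be_k)\le-\alpha_kV_k(\be_k)^\mu-\beta_kV_k(\be_k)^\nu,
\qquad k\in\cV.
\end{equation}
They force $\be_k$ to vanish by the time
$1/[\alpha_k(1-\mu)]+1/[\beta_k(\nu-1)]$ \cite{Polyakov}. In
\cite{VuDoan} they are prescribed with equality.

\begin{definition}[Feasible information pattern]
A pattern is a family of sets $S_i\subseteq\cV$ with $i\in S_i$. It is
feasible if there are continuous feedbacks
$\bu_i(t,(\bx_j)_{j\in S_i})$ under which \eqref{eq:decay} holds at all
times and all states. The least value of $\sum_i|S_i|$ over feasible
patterns is denoted by $\Lambda$.
\end{definition}

The sets $S_i$ record functional dependence. A state that affects
$\bu_i$ through an instantaneous relay belongs to $S_i$.

\begin{assumption}[Nominal setting]\label{as:nominal}
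Each $\bm g_i(\bx_i)$ has full row rank. The models, the graph, $\bx_0$,
and the offsets are known to the controllers. The value functions are
$V_k=\frac12\be_k^\top\bm P_k\be_k$ with $\bm P_k\succ0$ diagonal.
\end{assumption}

Under Assumption~\ref{as:nominal}, any continuous function of
$(\bz_j)_{j\in S_i}$ can be realized as $\bv_i$ by using the
pseudoinverse of $\bm g_i$. Two variants of the problem have simple
answers and serve as benchmarks.

\begin{proposition}[Exponential decay and exact decay]\label{prop:bench}
Let Assumption~\ref{as:nominal} hold.

(i) For any $\lambda>0$, the decays $\dot V_k=-2\lambda V_k$ are
achieved with $S_i=\{i\}$.

(ii) Equality in all of \eqref{eq:decay} is achievable if and only if
each $S_i$ contains every follower upstream of $i$.
\end{proposition}

\begin{proof}
For (i), take $\bv_i=-\lambda\bz_i$. For sufficiency in (ii), take
$\bv_i=-\sum_kG_{ik}(\alpha_kV_k^\mu+\beta_kV_k^\nu)\be_k/(2V_k)$, which
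extends continuously to $\be_k=\bm0$ because $\mu>\frac12$.

For necessity, place every $\bz_i$ on the first coordinate axis, with
coordinate $z_i$. Equality forces the first component of $\bv_i$ to be
$-\sum_kG_{ik}\psi_k((\cH z)_k)$, where $\psi_k$ is a positive
combination of $\sig^{2\mu-1}$ and $\sig^{2\nu-1}$. Consider a point at
which $(\cH z)_j$ is the only zero entry of $\cH z$. If $G_{ij}>0$, the
$j$th term is not differentiable in $z_j$ there, while all other terms
are. So $\bv_i$ depends on $\bz_j$.
\end{proof}

\section{Hierarchical Fixed-Time Feedback}

The feedback is built by Fourier--Motzkin elimination followed by
interpolation. This is the projection-and-lifting pattern of cylindrical
decomposition \cite{Collins}, applied to a vector field.

\begin{lemma}[Triangular attracting field]\label{lem:field}
Fix $\gamma>0$, a rooted forest on $\cV$, and finitely many linear forms
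$\ell$ on $\R^N$, each involving only the variables in some set
$\anc(i)$. There is a continuous $\varphi:\R^N\to\R^N$ with
$\varphi(0)=0$, whose $i$th component depends only on
$(z_j)_{j\in\anc(i)}$, such that each given form satisfies
\begin{equation}\label{eq:attract}
\sgn(\ell(z))\,\ell(\varphi(z))\le-|\ell(z)|^\gamma,\qquad z\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
Since $\varphi$ can be scaled, it suffices to obtain \eqref{eq:attract}
with some positive factor on the right. In particular, the forms may be
rescaled. We use induction on the number of variables, the case of none
being trivial.

Let $i$ be a leaf. Write the forms involving $z_i$ as $z_i-p_r$,
$r=1,\ldots,m$, where the $p_r$ are distinct linear forms in the proper
ancestors of $i$. If there is no such form, add the form $z_i$. Delete
$i$, and apply the induction hypothesis to the remaining forms together
with all $p_r-p_s$, $r\ne s$. Let $\varphi'$ be twice the resulting
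field, and put $q_r=p_r(\varphi')$. Then
\begin{equation}\label{eq:order}
p_r<p_s\ \Longrightarrow\ q_r-q_s\ge2(p_s-p_r)^\gamma .
\end{equation}
The form $p_r-p_s$ takes both signs near each of its zeros, so by
continuity $q_r=q_s$ wherever $p_r=p_s$. Sorting the values as
$p_{(1)}\le\cdots\le p_{(m)}$ thus gives $q_{(1)}\ge\cdots\ge q_{(m)}$.
These order statistics are continuous functions of the proper ancestors
of $i$.

Let $\eta(t)=\frac12[1+t^\gamma-(1-t)^\gamma]$ on $[0,1]$, extended by
$0$ to the left and by $1$ to the right. Keep $\varphi_j=\varphi'_j$ for
$j\ne i$, and set
\begin{align*}
\varphi_i={}&q_{(1)}+(p_{(1)}-z_i)_+^\gamma-(z_i-p_{(m)})_+^\gamma\\
&-\sum_{r=1}^{m-1}(q_{(r)}-q_{(r+1)})\,
\eta\!\left(\frac{z_i-p_{(r)}}{p_{(r+1)}-p_{(r)}}\right).
\end{align*}
A summand is defined as zero when its denominator vanishes. It is
continuous there, since $\eta$ is bounded and its coefficient tends to
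zero. Also, $\varphi_i=q_{(r)}$ when $z_i=p_{(r)}$, and
$\varphi_i(0)=0$.

Fix the other variables and let $z_i>p_r$. The points $p_s$ divide
$[p_r,z_i]$ into at most $m$ intervals, each starting at some $p_s$.
Across such an interval of length $d$, the function $\varphi_i$ drops by
at least $d^\gamma$. This is immediate to the right of $p_{(m)}$.
Elsewhere it follows from \eqref{eq:order} and $\eta(t)\ge t^\gamma/2$.
Considering the longest interval gives
$\varphi_i-q_r\le-m^{-\gamma}(z_i-p_r)^\gamma$. For $z_i<p_r$, the bound
$1-\eta(t)\ge(1-t)^\gamma/2$ gives
$\varphi_i-q_r\ge m^{-\gamma}(p_r-z_i)^\gamma$ in the same way.
\end{proof}

\begin{theorem}[Ancestor information suffices]\label{thm:upper}
Under Assumption~\ref{as:nominal}, the pattern $S_i=\anc(i)$ is feasible
for every elimination forest of $\cM$. In particular,
$\Lambda\le D(\cM)$.
\end{theorem}

\begin{proof}
Each row of $\cH$ is supported on a clique of $\cM$, hence within one
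set $\anc(i)$. Apply Lemma~\ref{lem:field} to these rows with
$\gamma=2\mu-1$ and with $\gamma=2\nu-1$. Use $K$ times the sum of the
two fields in each of the $n$ coordinates. Then
\[
\dot V_k\le-K\lambda_{\min}(\bm P_k)
\big(\|\be_k\|_\infty^{2\mu}+\|\be_k\|_\infty^{2\nu}\big).
\]
Since $V_k\le\frac n2\lambda_{\max}(\bm P_k)\|\be_k\|_\infty^2$, this
implies \eqref{eq:decay} for large $K$. Solutions exist by continuity,
and all of them are forward complete because $\be$ stays bounded.
\end{proof}

\begin{remark}[Consistent inverse-optimal policies]
Let $\bar\bu_k$ stack the inputs of $\{k\}\cup\mathcal N_k$, and let
$\bar\bu_k^*$ be its value under this feedback. For
$\bar{\bm R}_k\succ0$, the running cost
\[
(\bar\bu_k-\bar\bu_k^*)^\top\bar{\bm R}_k(\bar\bu_k-\bar\bu_k^*)
-\nabla V_k^\top\dot\be_k
\]
has the cross-weighted form used in \cite{VuDoan}, although its
coefficients depend on more than $\be_k$. Integration shows that the
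feedback minimizes it among inputs that drive $\be_k$ to zero. These $N$
minimizers agree on every shared input.
\end{remark}

\section{Necessary Information and Directed Trees}

\subsection{A Linear-Algebraic Obstruction}

For $U\subseteq\cV$, define
\[
F_U=\{y\in\R^N:(\cH y)_l=0\text{ for all }l\notin U\}.
\]
For $k\in U$, say that follower $i$ \emph{resolves} $(U,k)$ if every
$y\in F_U$ that vanishes on $S_i$ has $(\cH y)_k=0$. In words, $i$ can
compute $\be_k$ once it is told that the errors outside $U$ are zero.
The next theorem says that the followers who can compute this error must
be able to change it on their own, while keeping the errors outside $U$
at zero. It does not use Assumption~\ref{as:nominal}.

\begin{theorem}[Necessary condition]\label{thm:nec}
Let the $V_k$ be $C^1$ and positive definite, and let $0<\mu<1$. Suppose
that $\bv(\bz)$ is continuous near $\bz=\bm0$, that $\bv_i$ depends only
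on $(\bz_j)_{j\in S_i}$, and that $\dot V_k\le-\alpha_kV_k^\mu$ there
for all $k$. Then for every $U$ and every $k\in U$ there is $c\in F_U$
with $(\cH c)_k=1$ such that each $i\in\supp c$ resolves $(U,k)$.
\end{theorem}

The theorem applies to every feasible pattern, by freezing time.

\begin{proof}
Put $\bw=(\cH\otimes I_n)\bv$. Suppose that $\be_l=\bm0$ at some point.
Along a solution of $\dot\bz=\bv(\bz)$ from that point, $V_l$ cannot
increase, so $\bw_l=\bm0$ at the point. Restrict to the subspace on
which $\be_l=\bm0$ for all $l\notin U$, with coordinates
$(\be_m)_{m\in U}$. On it,
\[
\bz_i=\sum_{m\in U}G_{im}\be_m,\qquad\bv_i=\sum_{l\in U}G_{il}\bw_l .
\]
Choose $r>0$ so that the hypotheses hold when all $\|\be_m\|\le r$.

For a $C^1$ probability density $\rho$ with compact support in the
interior of this product of balls, define $J\in\R^{U\times U}$ by
\[
J_{lm}=\int\bw_l^\top\nabla_{\be_m}\rho .
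\]
Let $\xi\in\R^U$ satisfy $G_{S_iU}\xi=0$. The translations
$\be_m\mapsto\be_m+\xi_m\bm d$, $\bm d\in\R^n$, leave the states in
$S_i$ unchanged, and hence leave $\bv_i$ unchanged. So $\int\bv_i\rho$
is unchanged when $\rho$ is translated slightly in this way.
Differentiating in $\bm d$ and taking the trace gives
$\sum_m\xi_m\int\bv_i^\top\nabla_{\be_m}\rho=0$. Therefore $J$ belongs
to the linear space
\[
\mathcal J=\{J:\ G_{iU}J\xi=0\text{ for all }i,\xi\text{ with }
G_{S_iU}\xi=0\}.
\]

Take $\rho$ to be a product. For each $\be_m$, $m\ne k$, use a fixed
smooth density. For $\be_k$, use the density on $\{\|\be_k\|\le r\}$
proportional to $\theta(V_k)$, where
\[
\theta(s)=\big[(\tau+\epsilon)^{1-\mu}-(s+\epsilon)^{1-\mu}\big]_+^2,
\]
$\epsilon>0$, and $0<\tau<\min_{\|\be_k\|=r}V_k$. Since $\bw$ is
bounded, the columns $m\ne k$ of $J$ are bounded independently of $\tau$
and $\epsilon$. On the other hand, $\sqrt\theta\le\tau^{1-\mu}$ gives
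\[
-\theta'(s)s^\mu\ge2(1-\mu)\tau^{\mu-1}\theta(s)
\Big(\frac{s}{s+\epsilon}\Big)^{\mu}.
\]
Using $\nabla V_k^\top\bw_k\le-\alpha_kV_k^\mu$ and dominated
convergence, we obtain
\[
\liminf_{\epsilon\to0}J_{kk}\ge2\alpha_k(1-\mu)\tau^{\mu-1},
\]
which is unbounded as $\tau\to0$.

Thus, on $\mathcal J$, the entry $J_{kk}$ is not a linear function of
the columns $m\ne k$. Consequently some $J\in\mathcal J$ has all those
columns zero and $J_{kk}=1$. Put $c_i=\sum_{l\in U}G_{il}J_{lk}$. Then
$c\in F_U$ and $(\cH c)_k=1$. If $y\in F_U$ vanishes on $S_i$, then
$\xi=(\cH y)_U$ satisfies $G_{S_iU}\xi=0$, and so
$0=G_{iU}J\xi=c_i(\cH y)_k$. Hence $i$ resolves $(U,k)$ whenever
$c_i\ne0$.
\end{proof}

\begin{remark}[Scope of the obstruction]\label{rem:scope}
Only one time instant is used. The theorem therefore also covers
continuous controllers with memory and preset initial memory, if the
decays are required from the start. Continuity cannot be dropped. For
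$n=1$, the nearest-neighbor law $v_i=-K(G\mathbf1)_i\sgn(e_i)$ gives
$\sgn(e_k)\dot e_k\le-K$ whenever $e_k\ne0$. The absence of residuals
also matters. On a compact set, the law $\bv_i=-\lambda\bz_i$ meets
\eqref{eq:decay} up to any positive additive constant when $\lambda$ is
large. Our lower bounds thus do not exclude practical convergence.
\end{remark}

\subsection{Exact Solution on Directed Trees}

Suppose that the follower graph is a directed forest, that is, it is
acyclic and $|\mathcal N_i|\le1$ for all $i$. Then $\cM$ is the
underlying undirected forest.

\begin{theorem}[Exact information cost]\label{thm:tree}
Let the follower graph be a directed forest with arbitrary positive edge
weights, and let Assumption~\ref{as:nominal} hold. Given integers
$s_1,\ldots,s_N$, a feasible pattern with $|S_i|\le s_i$ for all $i$
exists if and only if $\cM$ has an elimination forest with
$|\anc(i)|\le s_i$ for all $i$. In particular, the least value of
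$\max_i|S_i|$ is the tree-depth of $\cM$, and $\Lambda=D(\cM)$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:upper}. For necessity, we first show
that a feasible pattern has the following property.
\begin{quote}
(P) If deleting an edge splits the path of $\cM$ between $i$ and $j$
into $P_i\ni i$ and $P_j\ni j$, then $S_i$ meets $P_j$ or $S_j$ meets
$P_i$.
\end{quote}
The conclusion of Theorem~\ref{thm:nec} is invariant under positive
scalings of the rows and columns of $\cH$. Scaling outward from the
roots, we may assume that $(\cH y)_l=y_l-y_{l'}$ whenever
$\mathcal N_l=\{l'\}$. Name that edge $l$. Let $k$ be the deleted edge,
and let $\cV\setminus U$ consist of the other edges of the path. The
vector $c$ of Theorem~\ref{thm:nec} is constant on $P_i$ and on $P_j$,
with different values. By symmetry, assume $c_i\ne0$, so that $i$
resolves $(U,k)$. The indicator $y$ of $P_j$ lies in $F_U$ and has
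$(\cH y)_k\ne0$. So $y$ does not vanish on $S_i$, which proves (P).

Property (P) is the pre-hub condition of \cite[Def.~4]{AMO}, and the
rest follows the proof given for hub labelings in \cite[Thm.~10]{AMO}.
Intersecting all sets with a subtree preserves (P) on that subtree, so
we may assume that $\cM$ is a tree and use induction on its size. Let
$T_i$ be the smallest subtree containing $S_i$. If $T_i$ and $T_j$ were
disjoint, the edge at which the path from $i$ to $j$ leaves $T_i$ would
violate (P). By the Helly property of subtrees, all $T_i$ share a vertex
$o$. Make $o$ the root. If $i$ lies in a component $C$ of $\cM-o$, then
$S_i\not\subseteq C$, because $o\in T_i$. By induction, $C$ has an
elimination tree in which each such $i$ has depth at most
$|S_i\cap C|\le|S_i|-1$. Attaching these trees below $o$ completes the
proof.
\end{proof}

\begin{corollary}[Chains]\label{cor:chain}
Consider the chain $1\to2\to\cdots\to N$ under
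Assumption~\ref{as:nominal}. Every feasible pattern satisfies
\begin{gather*}
\max_i|S_i|\ge\lceil\log_2(N+1)\rceil,\qquad
\max_i\max_{j\in S_i}|i-j|\ge\lfloor N/2\rfloor,\\
\sum_i|S_i|\ge\sum_{i=1}^N\lceil\log_2(i+1)\rceil,
\end{gather*}
and one feasible pattern attains all three bounds. The only feasible
pattern with $S_i\subseteq\{1,\ldots,i\}$ for all $i$ is
$S_i=\{1,\ldots,i\}$.
\end{corollary}

\begin{proof}
Elimination trees of a path are binary, so at most $2^{d-1}$ vertices
have depth $d$. This gives the two bounds on sizes. For the distance
bound, put $r=\lfloor N/2\rfloor$ and apply (P) to the followers $1$ and
$2r$ and the edge $\{r,r+1\}$. Recursive splitting at a median attains
all three bounds. For the last claim, let $j<i$ and apply (P) to the
edge $\{j,j+1\}$, which gives $j\in S_i$. The resulting pattern is
feasible by Proposition~\ref{prop:bench}.
\end{proof}

The reduction from $N$ states to about $\log_2N$ therefore requires both
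the inequality in \eqref{eq:decay} and information from downstream
followers.

\section{Information Cost of Undirected Networks}

\subsection{Matching Bounds for Bounded Degree}

Let the follower graph be a connected undirected graph $\Gamma$ with
$a_{ij}=a_{ji}$ and degrees at most $\Delta$, where $\Delta\ge2$. Then
$\cM$ is the square of $\Gamma$, which joins vertices at distance at
most two. Let $\sep(\sigma)$ be the least number of edges whose deletion
from $\Gamma$ leaves components with at most $\sigma$ vertices. Put
$\sigma_j=4^j$, let $L$ satisfy $\sigma_L<N\le\sigma_{L+1}$, and define
\[
\Phi(\Gamma)=\sum_{j=0}^L\sigma_j\sep(\sigma_j).
\]
This is a scale-by-scale form of Dasgupta's hierarchical clustering cost
\cite{Dasgupta}; compare \cite[Claim~2.1]{Charikar}.

The difficulty in the lower bound is that one measurement might serve
several scales. The next two lemmas produce a single ordering of the
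errors under which the contributions of all scales add up.

\begin{lemma}[Multiscale packing]\label{lem:packing}
There are functions $\omega_0,\ldots,\omega_L:\cV\to\R_{\ge0}$ with
$\sum_j\sigma_j\omega_j(\cV)\ge\Phi(\Gamma)/6$ and
\begin{equation}\label{eq:packing}
\sum_{j:\ \sigma_j\ge|B|}\omega_j(B)\le\cut(B)
\qquad\text{for all }B\subseteq\cV.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:packing}.
\end{proof}

\begin{lemma}[A costly ordering]\label{lem:ordering}
There are $c'_\Delta>0$, depending only on $\Delta$, and a linear order
$\prec$ on $\cV$ with the following property. If connected sets
$B_k\ni k$ satisfy
\begin{equation}\label{eq:crowded}
\cut(B_k)\le\Delta\,|\{l\in B_k:l\prec k\}|,\qquad k\in\cV,
\end{equation}
then $\sum_k|B_k|\ge c'_\Delta\Phi(\Gamma)$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ordering}.
\end{proof}

\begin{theorem}[Information cost within a constant]\label{thm:undirected}
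Let $\Gamma$ be as above, fix a nonempty set of pinned followers, and
let Assumption~\ref{as:nominal} hold. For all positive edge weights and
pinning gains outside a proper algebraic subset,
\[
c_\Delta\Phi(\Gamma)\le\Lambda\le D(\cM)\le8\Phi(\Gamma),
\]
where $c_\Delta>0$ depends only on $\Delta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For each $j\le L$, fix an edge set $E_j$ attaining
$\sep(\sigma_j)$. Give each vertex the largest index $j$ for which it is
an end of an edge of $E_j$. This index exists because $E_0$ contains all
edges. Build an elimination tree of $\cM$ by always choosing a root of
largest index, as in nested dissection \cite{George}. The subtree of a
vertex of index $j<L$ is connected in $\cM$ and contains no end of an
edge of $E_{j+1}$. It therefore lies in one component of
$\Gamma-E_{j+1}$ and has at most $4\sigma_j$ vertices. The same size
bound holds for $j=L$. The sum of depths equals the sum of subtree
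sizes, so $D(\cM)\le\sum_j2|E_j|\cdot4\sigma_j=8\Phi(\Gamma)$.
Theorem~\ref{thm:upper} gives $\Lambda\le D(\cM)$.

\emph{Genericity.} Call a matrix generic if every square submatrix whose
determinant expansion has a nonzero term is nonsingular. Consider a
symmetric matrix with independent indeterminates on the diagonal and on
the edges of $\Gamma$. A term of one of its minors corresponds to a
system of disjoint directed paths and cycles. The monomial determines
this system up to reversal of cycles, which preserves the sign. So no
terms cancel. Hence there is a generic real symmetric matrix $H'$ with
this pattern that is negative on the edges and has a positive, strictly
dominant diagonal.

Let $\chi$ be the indicator of the pinned set. The vector
$d=(H')^{-1}\chi$ is positive. The matrix $\diag(d)H'\diag(d)$ is
generic and has row sums $d_i\chi_i$, so it is an admissible $\cH$. Each
relevant minor of $\cH$ is thus a nonzero polynomial in the weights and
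gains. Outside the zero sets of these polynomials, $\cH$ is generic.

\emph{Lower bound.} Take a feasible pattern and the order of
Lemma~\ref{lem:ordering}, and put $U_k=\{l:l\preceq k\}$. If $i$
resolves $(U_k,k)$, then column $k$ of $G_{S_i\cV}$ is not in the span
of the preceding columns. This happens for at most $|S_i|$ values of
$k$. The vectors $c^k$ that Theorem~\ref{thm:nec} provides for
$(U_k,k)$ therefore satisfy
\begin{equation}\label{eq:count}
\sum_k|\supp c^k|\le\sum_i|S_i|.
\end{equation}
Every vector of a subspace is a sum of minimal-support vectors of that
subspace whose supports lie in its own. So there is $y\in F_{U_k}$ with
minimal support $A\subseteq\supp c^k$ and $(\cH y)_k\ne0$. The columns
$A$ of $\cH$, restricted to the rows outside $U_k$, form a minimal
dependent set.

Let $B_k$ consist of $A$ and its neighbors in $\Gamma$. These are the
rows in which the columns $A$ of $\cH$ have nonzero entries, so
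$k\in B_k$. The set $B_k$ is connected. Otherwise the columns would
split into two groups with disjoint supports, contradicting minimality.

By genericity, the dependent columns $A$ cannot be matched to distinct
rows outside $U_k$ through nonzero entries. By Hall's theorem, some
$A'\subseteq A$ meets fewer than $|A'|$ of those rows. Then $A'$ is
dependent, so $A'=A$. Thus $|B_k\setminus U_k|\le|A|-1$, and
\[
|B_k\setminus A|\le|B_k\cap U_k|-1=|\{l\in B_k:l\prec k\}|.
\]
Every edge leaving $B_k$ starts in $B_k\setminus A$, so
\eqref{eq:crowded} holds. Since $|B_k|\le(\Delta+1)|A|$,
Lemma~\ref{lem:ordering} and \eqref{eq:count} give
$\sum_i|S_i|\ge c'_\Delta\Phi(\Gamma)/(\Delta+1)$.
\end{proof}

\begin{corollary}[Growth rates]
In the setting of Theorem~\ref{thm:undirected} with $\Delta$ fixed, the
least average number $\Lambda/N$ of states read per follower is
$\Omega(\log N)$ on every graph. It is $\Theta(\log N)$ on trees,
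$\Theta(N^{1-1/d})$ on $d$-dimensional grids with equal sides and
$d\ge2$, and $\Theta(N)$ on expanders.
\end{corollary}

\begin{proof}
Connectedness gives $\sep(\sigma)\ge N/\sigma-1$. On trees, the cluster
partition in Appendix~\ref{app:ordering} gives
$\sep(\sigma)=O(N/\sigma)$. On grids, cutting into boxes gives
$\sep(\sigma)=O(N\sigma^{-1/d})$, and the edge-isoperimetric inequality
matches this for $\sigma\le N/2$. On expanders, $\sep(\sigma)=\Theta(N)$
for $\sigma\le N/2$. Summing over the scales proves the claims.
\end{proof}

\subsection{Four-Follower Example}

The example in \cite{VuDoan} is the chain with $N=4$, $\be_1=\bz_1$,
$\be_k=\bz_k-\bz_{k-1}$, and $V_k=V(\be_k)=\frac12\|\be_k\|^2$. The
prescribed rate is $2V_k^{3/4}+V_k^{3/2}$. The input $\bu_i$ is assigned
by the nominal augmented policies of followers $i$ and $i+1$. Any rule
for merging the two assignments therefore has
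$S_i\subseteq\{i-1,i,i+1\}$. By Corollary~\ref{cor:chain}, no continuous
feedback of this kind meets all four decays.

An optimal pattern has a closed-form feedback. Let
$\bm\psi(\be)=[2V(\be)^{3/4}+V(\be)^{3/2}]\be/\|\be\|^2$, with
$\bm\psi(\bm0)=\bm0$, and set
\begin{align*}
\bv_2&=-2\bm\psi(\bz_2),&
\bv_1&=\tfrac12\bv_2-\bm\psi(\be_1)+\bm\psi(\be_2),\\
\bv_3&=\bv_2-\bm\psi(\be_3),&
\bv_4&=\bv_3-\bm\psi(\be_4).
\end{align*}
Then $\dot\be_k=-\bm\psi(\be_k)$ for $k=3,4$. Moreover,
\[
\dot\be_1=-\bm\psi(\be_1)-[\bm\psi(\be_1+\be_2)-\bm\psi(\be_2)],
\]
and the same holds with the indices $1$ and $2$ exchanged. The map
$\bm\psi$ is the gradient of a convex function, so the bracket has a
nonnegative inner product with $\be_1$. All four decays follow, and
every error vanishes by $t=4$. The followers read $2$, $1$, $2$, and $3$
states, respectively, which attains all three bounds of
Corollary~\ref{cor:chain}.

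\section{Conclusion}

Under continuous feedback, prescribing a fixed-time decay for each
neighborhood error requires information that exponential decay does not.
In the nominal fully actuated setting, this information is measured by
elimination depth. The measure is exact on directed trees. It gives the
total within a constant factor on bounded-degree undirected graphs with
generic weights. Matching bounds remain open for general digraphs, for
exceptional undirected weights, and for the largest set $S_i$ on general
undirected graphs. The gains and the evaluation cost of the feedback in
Lemma~\ref{lem:field} were not optimized and may grow quickly with
depth.

\appendices

\section{Proof of Lemma~\ref{lem:packing}}\label{app:packing}

Maximize $\sum_j\sigma_j\omega_j(\cV)$ over nonnegative $\omega_j$
subject to \eqref{eq:packing}. This linear program is feasible, and its
singleton constraints make it bounded. Its dual minimizes
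$\sum_By_B\cut(B)$ over $y\ge0$ subject to
\[
C_k^j:=\sum_{B\ni k,\ |B|\le\sigma_j}y_B\ge\sigma_j,
\qquad k\in\cV,\ 0\le j\le L.
\]
It suffices to prove $\Phi(\Gamma)\le6\sum_By_B\cut(B)$ for every such
$y$. We round $y$ to one partition per scale, discounting the sets
already used so that they are not charged repeatedly.

\emph{Discounting.} Let $a_k^j$ be the vector indexed by sets $B$ whose
entry is $y_B$ if $k\in B$ and $\sigma_{j-1}<|B|\le\sigma_j$, and zero
otherwise. Put $a_k^{L+1}=0$. Define $q_k^0=a_k^0$ and
\[
q_k^{j+1}=(1-\theta_k^j)q_k^j+a_k^{j+1},\qquad
\theta_k^j=\tfrac12\sqrt{\sigma_j/\|q_k^j\|_1}.
\]
By induction, these vectors are nonnegative, $\|q_k^j\|_1\le C_k^j$, and
\[
\|q_k^j\|_1=C_k^j-\tfrac12\sum_{h<j}\sqrt{\sigma_h\|q_k^h\|_1}
\ge C_k^j-\tfrac12\sqrt{\sigma_jC_k^j}\ge\frac{\sigma_j}2 .
\]
In particular $\theta_k^j<1$, which keeps the next vector nonnegative.

Fix an edge $\{k,l\}$. Put $d_j=\|q_k^j-q_l^j\|_1$ and
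$\theta_j=\min\{\theta_k^j,\theta_l^j\}$. Write $q,q'$ for the two
vectors at scale $j$, with norms $r_j\ge r'_j$ and discounts
$\theta_j\le\theta'_j$. Then
\[
(\theta'_j-\theta_j)r'_j=\theta_j\Big(\sqrt{r_jr'_j}-r'_j\Big)
\le\tfrac12\theta_j(r_j-r'_j)\le\tfrac12\theta_jd_j .
\]
Also,
$(1-\theta_j)q-(1-\theta'_j)q'
=(1-\theta_j)(q-q')+(\theta'_j-\theta_j)q'$. Hence
\[
d_{j+1}\le(1-\theta_j/2)d_j+\|a_k^{j+1}-a_l^{j+1}\|_1 .
\]
Summing over $j$ yields
\begin{equation}\label{eq:telescope}
\sum_{j=0}^L\theta_jd_j\le2\sum_{B:\ |B\cap\{k,l\}|=1}y_B .
\end{equation}

\emph{Rounding.} At scale $j$ we use correlated sampling
\cite{KleinbergTardos}. Fix $Q$ larger than all entries of the vectors
$q_k^j$. Draw a sequence of independent pairs $(B,h)$, with $B$ a
uniform subset of $\cV$ and $h$ uniform on $[0,Q]$. Assign each $k$ to
the set in the first pair with $h<q_k^j(B)$. Vertices assigned to $B$
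lie in $B$, and $|B|\le\sigma_j$. So at least $\sep(\sigma_j)$ edges
have differently assigned ends. The ends of $\{k,l\}$ select different
pairs with probability $d_j/\|\max\{q_k^j,q_l^j\}\|_1\le d_j/r_j$. Since
$\sigma_j/r_j\le2$, we have $\sigma_j/r_j\le2\sqrt2\,\theta_j$. Multiply
the probabilities by $\sigma_j$, sum over scales and edges, and apply
\eqref{eq:telescope}. This gives
$\Phi(\Gamma)\le4\sqrt2\sum_By_B\cut(B)$, and $4\sqrt2<6$.\hfill$\square$

\section{Proof of Lemma~\ref{lem:ordering}}\label{app:ordering}

\emph{Clusters.} For each integer $1\le h\le N$, the set $\cV$ can be
partitioned into connected clusters with sizes in $[h,\Delta h]$. To see
this, root a spanning tree at a leaf, and repeatedly remove a minimal
full subtree with at least $h$ vertices. It has at most
$1+(\Delta-1)(h-1)$ vertices. The final remainder has fewer than $h$
vertices and is joined to the last subtree removed.

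\emph{The order.} Take $\omega_j$ from Lemma~\ref{lem:packing} and put
$\varepsilon=192^{-\Delta}/(3\mathrm e\Delta)$. For all $k$ and $j$,
draw independent Poisson variables with means $\varepsilon\omega_j(k)$.
The \emph{level} of $k$ is the largest $j$ whose variable is nonzero, or
$-1$ if there is none. Order the vertices by decreasing level, breaking
ties by label. Applying \eqref{eq:packing} to a singleton gives
$\sum_j\omega_j(k)\le\Delta$, so
\begin{equation}\label{eq:level}
\Pr[k\text{ has level }j]\ge
\varepsilon\omega_j(k)\mathrm e^{-\varepsilon\Delta}
\ge\varepsilon\omega_j(k)/2 .
\end{equation}
Let $Y_k$ be the least size of a connected set containing $k$ and
satisfying \eqref{eq:crowded}; the set $\cV$ always qualifies. Put
$\sigma=\sigma_j/[3\Delta(\Delta+1)]$. We claim that
\begin{equation}\label{eq:claim}
\Pr[Y_k\le\sigma\mid k\text{ has level }j]\le\tfrac12 .
\end{equation}

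\emph{Few containers.} A nonempty set $B$ with $|B|\le\sigma$ has
$1\le\cut(B)\le\Delta\sigma$. Fix an integer $b$ in this range. Form
clusters with $h=\lceil\sigma/b\rceil$, and join a new vertex $s$ to one
representative of each cluster. Representing volume by a few terminals
is in the spirit of \cite{FeigeMahdian}.

Let $B\ni k$ be connected, with $|B|\le\sigma$ and $\cut(B)=b$. It
contains at most $\sigma/h\le b$ whole clusters and splits at most $b$
others. So its cut in the enlarged graph is at most $3b$. By
Lemma~\ref{lem:important}, all such $B$ lie in members of a fixed family
of at most $64^b$ sets $B'\subseteq\cV$, each with cut at most $3b$ in
the enlarged graph. Each cluster that meets $B'$ contributes a different
edge to that cut, either an internal edge or its edge to $s$. Hence
\[
|B'|\le3b\Delta h\le3\Delta(\sigma+b)\le\sigma_j,
\]
and \eqref{eq:packing} gives $\sum_{j'\ge j}\omega_{j'}(B')\le3b$.

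\emph{Union bound.} Suppose that $k$ has level $j$ and that $B$ also
satisfies \eqref{eq:crowded}. Then $B'\setminus\{k\}$ contains at least
$m=\lceil b/\Delta\rceil$ vertices of level at least $j$. The levels of
different vertices are independent, and the expected number of such
vertices is at most $3\varepsilon b$. For a given $B'$, the conditional
probability of this event is therefore at most
\[
(3\varepsilon b)^m/m!\le(3\mathrm e\Delta\varepsilon)^m\le192^{-b}.
\]
Since $\sum_{b\ge1}(64/192)^b=\frac12$, this proves \eqref{eq:claim}.

Combining \eqref{eq:level}, \eqref{eq:claim}, and
Lemma~\ref{lem:packing},
\[
\mathbb E\sum_kY_k\ge\frac{\varepsilon}{12\Delta(\Delta+1)}
\sum_j\sigma_j\omega_j(\cV)\ge
\frac{\varepsilon\,\Phi(\Gamma)}{72\Delta(\Delta+1)} .
\]
Some order attains at least this expectation.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Polyakov} A. Polyakov, ``Nonlinear feedback design for
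fixed-time stabilization of linear control systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~57, no.~8, 2012.

\bibitem{Parsegov} S. Parsegov, A. Polyakov, and P. Shcherbakov,
``Fixed-time consensus algorithm for multi-agent systems with integrator
dynamics,'' in \emph{Proc. IFAC NecSys}, 2013.

\bibitem{Zuo} Z. Zuo and L. Tie, ``A new class of finite-time nonlinear
consensus protocols for multi-agent systems,'' \emph{Int. J. Control},
vol.~87, no.~2, 2014.

\bibitem{VuDoan} T. D. Vu and M. Doan, ``Inverse-optimal fixed-time
integral reinforcement learning for unknown nonlinear leader-follower
multi-agent systems,'' arXiv:2611.14927, 2026.

\bibitem{WangDavison} S.-H. Wang and E. J. Davison, ``On the
stabilization of decentralized control systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~18, no.~5, 1973.

\bibitem{Carvalho} J. F. Carvalho, S. Pequito, A. P. Aguiar, S. Kar, and
G. J. Pappas, ``Static output feedback: On essential feasible
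information patterns,'' arXiv:1509.02383, 2015.

\bibitem{LangbortGupta} C. Langbort and V. Gupta, ``Minimal
interconnection topology in distributed control design,'' \emph{SIAM J.
Control Optim.}, vol.~48, no.~1, 2009.

\bibitem{Bamieh} B. Bamieh, M. R. Jovanovi\'c, P. Mitra, and
S. Patterson, ``Coherence in large-scale networks: Dimension-dependent
limitations of local feedback,'' \emph{IEEE Trans. Autom. Control},
vol.~57, no.~9, 2012.

\bibitem{Farnam} A. Farnam and A. Sarlette, ``Towards a comprehensive
impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{Tan} X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas,
``A continuous-time violation-free multi-agent optimization algorithm
and its applications to safe distributed control,'' arXiv:2404.07571,
2024.

\bibitem{AMO} H. Angelidakis, Y. Makarychev, and V. Oparin,
``Algorithmic and hardness results for the hub labeling problem,''
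arXiv:1611.06605, 2016.

\bibitem{Liu} J. W. H. Liu, ``The role of elimination trees in sparse
factorization,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~11, no.~1,
1990.

\bibitem{Nesetril} J. Ne\v{s}et\v{r}il and P. Ossona de Mendez,
``Tree-depth, subgraph coloring and homomorphism bounds,'' \emph{Eur. J.
Combin.}, vol.~27, no.~6, 2006.

\bibitem{Hogemo} S. H{\o}gemo, B. Bergougnoux, U. Brandes, C. Paul, and
J. A. Telle, ``On Dasgupta's hierarchical clustering objective and its
relation to other graph parameters,'' arXiv:2105.12093, 2021.

\bibitem{Marx} D. Marx, ``Parameterized graph separation problems,''
\emph{Theor. Comput. Sci.}, vol.~351, no.~3, 2006.

\bibitem{ChenLiuLu} J. Chen, Y. Liu, and S. Lu, ``An improved
parameterized algorithm for the minimum node multiway cut problem,''
\emph{Algorithmica}, vol.~55, no.~1, 2009.

\bibitem{Cygan} M. Cygan \emph{et al.}, \emph{Parameterized Algorithms}.
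Springer, 2015.

\bibitem{Collins} G. E. Collins, ``Quantifier elimination for real
closed fields by cylindrical algebraic decomposition,'' in
\emph{Automata Theory and Formal Languages}, LNCS 33. Springer, 1975.

\bibitem{Dasgupta} S. Dasgupta, ``A cost function for similarity-based
hierarchical clustering,'' in \emph{Proc. ACM STOC}, 2016.

\bibitem{Charikar} M. Charikar and V. Chatziafratis, ``Approximate
hierarchical clustering via sparsest cut and spreading metrics,''
arXiv:1609.09548, 2016.

\bibitem{George} A. George, ``Nested dissection of a regular finite
element mesh,'' \emph{SIAM J. Numer. Anal.}, vol.~10, no.~2, 1973.

\bibitem{KleinbergTardos} J. Kleinberg and \'E. Tardos, ``Approximation
algorithms for classification problems with pairwise relationships:
Metric labeling and Markov random fields,'' \emph{J. ACM}, vol.~49,
no.~5, 2002.

\bibitem{FeigeMahdian} U. Feige and M. Mahdian, ``Finding small balanced
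separators,'' in \emph{Proc. ACM STOC}, 2006.

\end{thebibliography}

\end{document}
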